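# Gain thresholds and undecidable convergence for a switched systems approach to optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the switched optimisation dynamics of Ferguson, Ahmed, Machado, Cucuzzella and Scherpen, with orthonormal annihilators, on strictly convex quadratic programmes with independent constraints. If the ratio of the two gains lies outside the closed interval spanned by the Hessian eigenvalues, every solution switches finitely often and converges exponentially to the minimiser. If it lies strictly inside, there are at least four variables, and constraints are examined for removal in a fixed order, then a suitable linear term and constraints produce a limit that is not a Karush–Kuhn–Tucker (KKT) point, for every dwell time. This contradicts the convergence theorem stated for the method. Under the same fixed-order rule, for any rational gains and dwell time, we construct a single programme with condition number arbitrarily close to one on which convergence to the minimiser is undecidable. The solutions that do converge to it obey no computable time bound.

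## I. Introduction

Optimisation algorithms are often written as differential equations so that they can be analysed, and interconnected with physical plants, using the tools of control theory. A designer who uses such an algorithm needs to know which tuning parameters give convergence and how long convergence takes. Strictly convex quadratic programmes (QPs) are the first test case for both questions.

Inequality constraints make these questions difficult. Active set methods hold some inequalities as equalities and revise this choice as they proceed [1]. If the revisions never stop, the iterates may approach a point that is not stationary. Wolfe [2] gave the classical example of this jamming, with a cost that is not quadratic. Quadratic costs are usually better behaved. Langlois, Onwunta and Darbon [3] recently proved that the projected gradient flow of a convex QP, started at a feasible point, consists of finitely many pieces.

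Ferguson et al. [4] introduced a continuous-time active set method that may start away from the equality constraints. A gain $\kappa_1$ drives the constraint residual to zero, a gain $\kappa_2$ scales the gradient descent, and a dwell time $\delta T$ separates removals of constraints. Their Theorem 13 asserts convergence to a KKT point for all positive parameters. They suggest that larger gains give faster convergence, and leave open a rate of convergence for restricted classes of costs. Rates are known for related schemes based on feedback linearisation [5].

Lower bounds for active set methods have mainly concerned discrete iterations. Exponential bounds hold for every pivot rule on nonconvex problems [6], [7], and simplex lower bounds transfer to the minimum-norm-point method [8]. Predicting the path of the simplex method with Dantzig's rule is PSPACE-complete [9]. Undecidability is known for hybrid systems [10], [11], for learning in games [12], and for queueing networks with fixed priorities [13]. The last result is the closest in mechanism to ours, since the dwell time makes constraints compete like jobs at a server.

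In this paper, we determine the gain ratios for which the method of [4] is guaranteed to solve strictly convex QPs with a given Hessian in four or more variables, except for two boundary values. We then show that without a restriction on the gains it has no computable convergence time, even on one nearly isotropic QP. Both negative results concern a fixed order of constraint removal.

*Notation:* The extreme eigenvalues of the Hessian $L$ are $\lambda_{\min}$ and $\lambda_{\max}$. Norms are Euclidean. For an index set $F$, $y_F$ is a subvector and $H_{FF}$ is a principal submatrix. The compression of $L$ to a subspace with orthogonal projector $\Pi$ is the restriction of $\Pi L$ to that subspace. In estimates, $c$ and $C$ are positive constants that may change between lines.

## II. Background and Problem Statement

### A. Quadratic programmes

We consider
$$
\min_{z\in\mathbb R^n} f(z)=\tfrac12z^\top Lz+K^\top z
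\quad\text{s.t.}\quad
\begin{aligned}
&g_{eq}(z)=B_{eq}z+c_{eq}=0,\\
&g_i(z)=a_i^\top z+c_i\le0,\quad i=1,\dots,p,
\end{aligned}
\tag{1}
$$
where $L$ is symmetric positive definite and the feasible set is non-empty. The minimiser $z^\star$ is the only KKT point. Initial points are taken in the set $\mathcal G_{ineq}$ on which the inequalities hold.

Let $\mathcal S$ be the family of index sets $\mathcal A$ for which the equations $g_i=0$, $i\in\mathcal A$, have a common solution. Stack $g_{eq}$ and these $g_i$ into $g_{\mathcal A}$, and let $C_{\mathcal A}$ be its Jacobian. We impose throughout the form that [4, Assumption 7] takes for QPs.

**Assumption 1.** The matrix $C_{\mathcal A}$ has full row rank for every $\mathcal A\in\mathcal S$.

### B. Iterated fractions

A finite list of positive rationals defines an iteration on the positive integers. The current value is multiplied by the first fraction in the list for which the product is an integer. The iteration halts if there is no such fraction.

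**Theorem 2 (Conway [14]).** There is a list for which the set of starting values on which the iteration halts is undecidable.

### C. Problem statement, approach, and contributions

Our objective is to find the limits of the convergence guarantee in [4]. The approach is to divide the state error by the decaying equality residual. The resulting dynamics are governed by
$$W=\kappa_1I-\kappa_2L .$$
They settle in one subsystem if $W$ is definite, but can oscillate if $W$ is indefinite. An oscillation of vanishing amplitude can then use every removal that the dwell time permits.

The contributions are:

- A threshold on $\kappa_1/\kappa_2$ that is sharp, apart from its endpoints, for every Hessian with $n\ge4$ (Theorem 5). It includes a four-variable counterexample to [4, Theorem 13].
- A strictly convex QP on which the fixed-order dynamics simulate the iteration of Theorem 2 (Theorem 11). Whereas the bounds in [6]–[8] are at most exponential, no computable function bounds the convergence time of these dynamics.

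## III. Optimisation Dynamics

### A. Subsystem dynamics

Let $\Pi_{\mathcal A}$ be the orthogonal projector onto $V_{\mathcal A}=\ker C_{\mathcal A}$. The method allows any full rank annihilator of $C_{\mathcal A}^\top$, and we always choose one with orthonormal rows. With the QP formulation of [4, Section V-A], the switched system is $\dot z=h_{\sigma(t)}(z)$, where
$$
h_{\mathcal A}(z)=-\kappa_1L^{-1}C_{\mathcal A}^\top\big(C_{\mathcal A}L^{-1}C_{\mathcal A}^\top\big)^{-1}g_{\mathcal A}(z)-\kappa_2\Pi_{\mathcal A}\nabla f(z).
\tag{2}
$$

### B. Switching law

Call $i\in\sigma$ *eligible* if $a_i^\top h_{\sigma\setminus\{i\}}(z)<0$. Algorithm 1 of [4] operates as follows.

- **(S1)** Initially, $\sigma=\{i:g_i(z(0))=0\}$. An index $i\notin\sigma$ is added when $g_i(z)=0$ and $a_i^\top h_\sigma(z)\ge0$. Indices are processed one at a time.
- **(S2)** Only eligible indices are removed. Consecutive removals are at least $\delta T>0$ apart.
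- **(S3)** If an index is eligible when the dwell time expires, a removal occurs at that instant. No index stays eligible forever without some removal occurring. The dwell time first expires in $[0,\delta T]$.
- **(S4)** The index removed is the smallest eligible one.

**Remark 3.** We read the test $t>T_s+\delta T$ in [4] as non-strict, so that it has a first solution. The removal loop in [4] resets $T_s$ at its first success, and no condition is placed on its order. Rule (S4) is the increasing order, and any other fixed order amounts to relabelling. All our statements hold for every solution obeying the indicated rules.

### C. Rescaled dynamics

Since $C_{\mathcal A}h_{\mathcal A}=-\kappa_1g_{\mathcal A}$, the constraints in $\sigma$ remain tight, and
$$g_{eq}(z(t))=s(t)r,\qquad s(t)=e^{-\kappa_1t},\qquad r=g_{eq}(z(0)).$$
Rule (S1) keeps $z$ in $\mathcal G_{ineq}$. Let $z_{\mathcal A}$ minimise $f$ subject to $g_{\mathcal A}=0$, and let $d_{\mathcal A}$ minimise $d^\top Ld$ subject to $C_{\mathcal A}d=(r,0)$.

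**Lemma 4.** Suppose that the constraints in $\mathcal A$ are tight at $z=z(t)$, and put $y=(z-z_{\mathcal A})/s$. Then $y-d_{\mathcal A}\in V_{\mathcal A}$, and $\dot z=h_{\mathcal A}(z)$ is equivalent to
$$\dot y=\Pi_{\mathcal A}W(y-d_{\mathcal A}).\tag{3}$$
If $g_j(z)=g_j(z_{\mathcal A})=0$, then $a_j^\top h_{\mathcal A}(z)=s\,a_j^\top\dot y$.

*Proof.* We have $C_{\mathcal A}y=(r,0)$, and the first term of (2) is $-\kappa_1sd_{\mathcal A}$. Optimality gives $\Pi_{\mathcal A}Ld_{\mathcal A}=0$ and $\Pi_{\mathcal A}\nabla f(z_{\mathcal A})=0$. Hence
$$\Pi_{\mathcal A}\nabla f(z)=\Pi_{\mathcal A}L(z-z_{\mathcal A}-sd_{\mathcal A}).\tag{4}$$
Substituting into $\dot y=\dot z/s+\kappa_1y$ gives (3). The last claim follows from $a_j^\top y=0$. ∎

## IV. Stability Analysis

We begin with the first main result. Its proof is assembled in Section IV-E.

**Theorem 5.** Fix $L$ and $\kappa_1,\kappa_2>0$.

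1. Suppose $\kappa_1/\kappa_2\notin[\lambda_{\min},\lambda_{\max}]$. For every problem (1) satisfying Assumption 1 and every $\delta T>0$, each solution of (2) under (S1)–(S3) that starts in $\mathcal G_{ineq}$ switches finitely often. It satisfies
$$\|z(t)-z^\star\|\le Ce^{-\min\{\kappa_1,\kappa_2\lambda_{\min}\}t},$$
where $C$ depends on the solution.
2. Suppose $\lambda_{\min}<\kappa_1/\kappa_2<\lambda_{\max}$ and $n\ge4$. There are a problem (1) with Hessian $L$, one equality and three inequalities, satisfying Assumption 1, and a point $z(0)\in\mathcal G_{ineq}$ with the following property. For every $\delta T>0$, the solution under (S1)–(S4) converges to a point that is not a KKT point.

### A. Constraints that switch infinitely often

We will use one consequence of the dwell time at three different scales. Let $V$ be a Euclidean space and let $a_i\in V$, $i\in J\neq\emptyset$, be linearly independent. For $\mathcal A\subseteq J$, let $\Pi_{\mathcal A}$ project onto $V_{\mathcal A}=\{a_i:i\in\mathcal A\}^\perp$.

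Call a signal $\sigma(t)\subseteq J$ *recurrent* if it changes one index at a time, its removals are at least $\delta T$ apart, and every $i\in J$ is removed infinitely often.

**Lemma 6.** Let $\sigma$ be recurrent and $w\in V$. For each $\mathcal A\subseteq J$, let $N_{\mathcal A}$ be symmetric positive semidefinite with range $V_{\mathcal A}$. Suppose that:

1. the set of times at which $\Pi_\sigma w\ne0$ has finite measure;
2. as $t\to\infty$, we have $a_i^\top N_{\mathcal A}w\le o(1)$ at switches from $\mathcal A\cup\{i\}$ to $\mathcal A$, and $a_i^\top N_{\mathcal A}w\ge-o(1)$ at the reverse switches.

Then $w=0$.

*Proof.* By the first hypothesis, $w=\sum_iw_ia_i$. Put $J_w=\{i:w_i\ne0\}$, so that $\Pi_{\mathcal A}w=0$ exactly when $J_w\subseteq\mathcal A$.

Suppose $i\in J_w$. If $J_w\setminus\{i\}\subseteq\mathcal A$ and $i\notin\mathcal A$, then
$$a_i^\top N_{\mathcal A}w=w_i\,a_i^\top N_{\mathcal A}a_i,\qquad a_i^\top N_{\mathcal A}a_i>0.\tag{5}$$
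Consider a sufficiently late removal of $i$, at time $t$. The inclusion $J_w\subseteq\sigma$ holds somewhere in $(t-\delta T,t)$. The set $\sigma$ can only grow on that interval, so the inclusion holds just before the removal. Thus (5) applies, and the second hypothesis forces $w_i<0$.

No further removal occurs before $t+\delta T$. Hence (5) also prevents $i$ from being added during that time. Therefore $\Pi_\sigma w\neq0$ on infinitely many disjoint intervals of length $\delta T$, which is a contradiction. ∎

### B. Reduction to a recurrent system

In the same setting, let $L$ be positive definite on $V$ and $W=\kappa_1I-\kappa_2L$. Given $b\in\mathbb R^J$, let $d_{\mathcal A}$ minimise $y^\top Ly$ subject to $a_i^\top y=b_i$, $i\in\mathcal A$.

A *recurrent system* consists of these data, a recurrent signal, and an absolutely continuous solution of
$$\dot y=\Pi_\sigma W(y-d_\sigma),\qquad y-d_\sigma\in V_\sigma .\tag{6}$$
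We also require $a_i^\top\Pi_{\mathcal A}W(y-d_{\mathcal A})$ to be negative at switches from $\mathcal A\cup\{i\}$ to $\mathcal A$, and non-negative at the reverse switches.

**Proposition 7.** Every solution of (2) under (S1)–(S3) converges. If it switches infinitely often, there is a recurrent system whose $L$ and $W$ are compressions of the original matrices.

*Proof.* Along the solution,
$$\dot f=-\kappa_2\|\Pi_\sigma\nabla f\|^2-\kappa_1s\,d_\sigma^\top\nabla f .$$
Since $\|\nabla f\|\le C(f-\min_{\mathbb R^n}f)^{1/2}$ and $s$ is integrable, $f$ is bounded. Hence $z$ and $\dot z$ are bounded, and $\Pi_\sigma\nabla f$ is square integrable. By (4), so is $z-z_\sigma$.

The distance from $z(t)$ to the finite set $\{z_{\mathcal A}\}$ is therefore Lipschitz and square integrable, so it tends to zero. By continuity, $z$ converges to some $\bar z$ in this set. Moreover, $z_\sigma=\bar z$ outside a set of times of finite measure.

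Suppose there are infinitely many switches. Let $J$ contain the indices removed infinitely often, and let $\mathcal A_0$ contain those that eventually stay in $\sigma$. All these constraints are tight at $\bar z$. By Assumption 1, the projections of $a_i$, $i\in J$, onto $V=V_{\mathcal A_0}$ are independent.

For $\mathcal A_0\subseteq\mathcal A\subseteq\mathcal A_0\cup J$, we have $h_{\mathcal A}(z(t))\to-\kappa_2\Pi_{\mathcal A}\nabla f(\bar z)$. Apply Lemma 6 to $\sigma\cap J$ for large $t$, with $w=-\Pi_{\mathcal A_0}\nabla f(\bar z)$ and the projectors as $N_{\mathcal A}$. It gives $w=0$, so $z_{\mathcal A}=\bar z$ for all these $\mathcal A$.

Finally, set $y=(z-\bar z)/s-d_{\mathcal A_0}\in V$ and $b_i=-a_i^\top d_{\mathcal A_0}$. Since $Ld_{\mathcal A_0}\perp V$, the minimisers for the compressed matrix are $d_{\mathcal A}-d_{\mathcal A_0}$. Lemma 4 now gives (6) and the sign conditions. ∎

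### C. Asymptotic behaviour for definite $W$

The next proof shows that the direction of $y$ converges to an eigenvector that no constraint involves. Monotonicity of the Rayleigh quotient is standard for homogeneous gradient flows [15], and the length estimate is of Łojasiewicz type [16]. Limit directions are also used in [3]. Here (6) is not the gradient flow of a common function, and definiteness is needed to control the offsets $d_\sigma$.

**Proposition 8.** There is no recurrent system with $W$ positive or negative definite.

*Proof.* Suppose one exists, and take $\dim V$ minimal. The compressions $L_{\mathcal A}$ and $W_{\mathcal A}$ to $V_{\mathcal A}$ commute. Since $\Pi_{\mathcal A}Ld_{\mathcal A}=0$, the function $E=y^\top Ly$ satisfies
$$\dot E=2(y-d_\sigma)^\top L_\sigma W_\sigma(y-d_\sigma).\tag{7}$$
Thus $E$ is monotone and $|\dot E|\ge c\|y-d_\sigma\|^2$.

**Step 1: The offsets are negligible.** If $y$ is unbounded, then $E$ increases, and $\dot E\ge cE$ once $E$ is large. Hence $\|y\|$ grows exponentially.

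If $y$ is bounded, then $y-d_\sigma$ is square integrable by (7). As in Proposition 7, $y\to\bar y$, and $d_\sigma=\bar y$ outside a set of finite measure. Recurrence gives $a_i^\top\bar y=b_i$ for all $i\in J$. Therefore
$$\Pi_{\mathcal A}W(y-d_{\mathcal A})\to W_{\mathcal A}L_{\mathcal A}^{-1}\Pi_{\mathcal A}L\bar y .$$
Apply Lemma 6 with $w=\pm L\bar y$ and $N_{\mathcal A}=\pm W_{\mathcal A}L_{\mathcal A}^{-1}\Pi_{\mathcal A}$, using the sign of $W$. We obtain $\bar y=0$, so $b=0$ and every $d_{\mathcal A}=0$. The state never vanishes, since it would then remain zero and no removal could occur.

In both cases, $\|d_{\mathcal A}\|/\|y(t)\|=O(e^{-ct})$.

**Step 2: The direction converges.** Put $u=y/\|y\|$, $R=u^\top Wu$ and $G=\Pi_\sigma Wu-Ru$. By Step 1,
$$u-\Pi_\sigma u=O(e^{-ct}),\qquad\dot u=G+O(e^{-ct}),\qquad\dot R=2\|G\|^2+O(e^{-ct}).\tag{8}$$
As $R$ is bounded, $G$ is square integrable and $R$ has a limit $R_\infty$.

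Let $\hat u\in V_{\mathcal A}$ be a unit vector whose Rayleigh quotient $\hat R$ lies between consecutive distinct eigenvalues $\lambda<\lambda'$ of $W_{\mathcal A}$. The operator $(W_{\mathcal A}-\lambda)(W_{\mathcal A}-\lambda')$ is positive semidefinite, so
$$\|W_{\mathcal A}\hat u-\hat R\hat u\|^2\ge(\hat R-\lambda)(\lambda'-\hat R)\ge c\operatorname{dist}(\hat R,\operatorname{spec}W_{\mathcal A}).$$
The resulting bound is trivial if $W_{\mathcal A}$ has only one eigenvalue.

There are finitely many eigenvalues in all. Hence the last distance is at least $|\hat R-R_\infty|$ when $\hat R$ is close to $R_\infty$. Taking $\hat u=\Pi_\sigma u/\|\Pi_\sigma u\|$ gives, for large $t$,
$$|R-R_\infty|\le C\|G\|^2+Ce^{-ct}.$$
By (8), the tail $D(t)=\int_t^\infty\|G\|^2$ then satisfies $D\le-C\dot D+Ce^{-ct}$, and so decays exponentially. The Cauchy–Schwarz inequality on unit intervals shows that $G$ is integrable. Thus $u$ converges to a unit vector $\bar u$.

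**Step 3: The dimension drops.** Each $i\in J$ lies in $\sigma$ at arbitrarily late times, so (8) gives $a_i^\top\bar u=0$. Put $w=W\bar u-R_\infty\bar u$. Then $G-\Pi_\sigma w\to0$, so square integrability of $G$ gives the first hypothesis of Lemma 6. The second holds with $N_{\mathcal A}=\Pi_{\mathcal A}$, because
$$a_i^\top\Pi_{\mathcal A}W(y-d_{\mathcal A})/\|y\|\to a_i^\top\Pi_{\mathcal A}w .$$
Hence $w=0$, and $\bar u$ is an eigenvector of $W$ and $L$ that lies in every $V_{\mathcal A}$. From $\Pi_{\mathcal A}Ld_{\mathcal A}=0$ we get $d_{\mathcal A}\perp\bar u$.

The projection of $y$ onto $\bar u^\perp$ therefore solves a recurrent system with the same signal and a definite $W$. This contradicts minimality. ∎

### D. Periodic behaviour for indefinite $W$

Assume the hypotheses of Theorem 5.2. The dynamics commute with orthogonal changes of coordinates, so take $L=\operatorname{diag}(\ell_1,\dots,\ell_n)$ with $\ell_1=\lambda_{\min}$ and $\ell_2=\lambda_{\max}$. The numbers $w_i=\kappa_1-\kappa_2\ell_i$ satisfy $w_1>0>w_2$. Consider
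$$
\begin{gathered}
f=\tfrac12z^\top Lz-\ell_4z_4,\qquad g_{eq}=z_3,\\
g_1=z_3-z_1-\varepsilon z_2,\qquad g_2=z_1-z_3-\beta z_2,\qquad g_3=-z_3-z_4 .
\end{gathered}
\tag{9}
$$
For $\varepsilon,\beta>0$, the four constraint gradients are independent and $z^\star=(0,0,0,1,0,\dots,0)$. Define
$$\omega_k=\frac{w_1k^2+w_2}{1+k^2},\qquad\theta_k=-\frac{\ell_1k}{\ell_1k^2+\ell_2}.$$
Fix $\beta>0$ with $\omega_\beta<0$. Since $\theta_{-\varepsilon}=O(\varepsilon)$, we can choose $\varepsilon\in(0,\beta)$ such that
$$
\varepsilon\theta_{-\varepsilon}\le\tfrac12,\qquad
\varepsilon|w_2|\theta_{-\varepsilon}<\tfrac{w_1}2,\qquad
|\omega_{-\varepsilon}|\theta_{-\varepsilon}\Big[\frac{2(\varepsilon+\beta)}{w_1}+\frac1{\omega_\beta\theta_\beta}\Big]<\tfrac12 .
\tag{10}
$$

**Proposition 9.** For every $\delta T>0$, the solution for (9) under (S1)–(S4), started at $(1,0,1,-1,0,\dots,0)$, never removes index 3 and converges to $0$.

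*Proof.* Initially $\sigma=\{1,2,3\}$. While $3\in\sigma$, we have $z_\sigma=0$. Hence $y=z/s$ obeys (3), and only $y_1$ and $y_2$ vary. They move in the wedge
$$1-\varepsilon y_2\le y_1\le1+\beta y_2 .$$
In its interior, $\dot y_i=w_iy_i$. On the edge $y_1=1+ky_2$, with $k\in\{-\varepsilon,\beta\}$, we have $\dot y_2=\omega_k(y_2-\theta_k)$.

At the vertex $(1,0)$, this velocity is positive for $k=-\varepsilon$ and negative for $k=\beta$. Thus index 2 is eligible and index 1 is not. When the dwell time expires, index 2 is removed and $y$ climbs the left edge. After time $\delta T$, its height $h$ satisfies
$$0<h\le\theta_{-\varepsilon}\min\{1,|\omega_{-\varepsilon}|\delta T\}.$$
By (10), $y_1\ge\frac12$ and $-w_1y_1-\varepsilon w_2y_2<0$. So index 1 is now eligible, and it is removed.

In the interior, $y_1$ increases and $y_2$ decreases while remaining positive. The right edge is reached within time $2(\varepsilon+\beta)h/w_1$. The state then descends that edge with $|\dot y_2|\ge\omega_\beta\theta_\beta$. By (10), it is back at the vertex, with $\sigma=\{1,2,3\}$, before the dwell time expires again.

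The cycle repeats forever. Since $y$ is bounded, $z=sy\to0$. ∎

### E. Proof of Theorem 5

The second claim is Proposition 9, since $0\ne z^\star$.

In the first claim, $W$ and its compressions are definite. By Propositions 7 and 8, $\sigma$ is eventually a constant set $\mathcal A$. The vector $e=z-z_{\mathcal A}-sd_{\mathcal A}\in V_{\mathcal A}$ then obeys $\dot e=-\kappa_2\Pi_{\mathcal A}Le$. Hence $z\to z_{\mathcal A}$ at the stated rate.

The limit is feasible, and $\nabla f(z_{\mathcal A})=-B_{eq}^\top\lambda-\sum_{i\in\mathcal A}\nu_ia_i$ for some $\lambda,\nu$. For $i\in\mathcal A$,
$$a_i^\top h_{\mathcal A\setminus\{i\}}(z(t))\to\kappa_2\nu_i\|\Pi_{\mathcal A\setminus\{i\}}a_i\|^2 .$$
If $\nu_i<0$, index $i$ would remain eligible forever, contrary to (S3). Therefore $z_{\mathcal A}=z^\star$. ∎

**Remark 10.** The proof of [4, Theorem 13] treats the limit set as invariant under the switching law. The usual argument for invariance needs continuous dependence on the initial state. In Proposition 9 the limit set is $\{0\}$, yet the solution started at $0$ removes index 3 and leaves.

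## V. Convergence Time Analysis

One might hope to recognise the initial states that fail, or to bound the convergence time of the others. Our second main result rules out both. Fix a list of fractions as in Theorem 2.

**Theorem 11.** Let $\kappa_1,\kappa_2,\delta T$ be positive rationals and let $\eta\in(0,1)$. There is a QP with rational data such that

- $\|(\kappa_2/\kappa_1)L-I\|\le\eta$;
- one variable is constrained to be zero, and the others to be non-negative.

There is also a computable sequence of rational points $z^N\in\mathcal G_{ineq}$, with $\|z^N\|\le2$, such that every solution under (S1)–(S4) from $z^N$ converges. Its limit is $z^\star$ exactly when the iteration halts on $N$. Moreover, for this one QP:

1. it is undecidable whether the solutions from a given rational point converge to $z^\star$;
2. among rational points from which they do, no computable function of the bit length of $z(0)$ bounds the first time at which $\|z-z^\star\|\le\frac12$.

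The construction uses timers and a finite controller, which communicate only by competing for removals. Storing integers in clocks with different rates is a familiar device for hybrid automata [11]. The work here is to obtain the clocks and the control logic from a symmetric Hessian.

### A. Constraint formulation

Write $z=(z_0,x,v)$, impose $z_0=0$, $x\ge0$ and $v\ge0$, and take
$$
f=\frac{\kappa_1}{\kappa_2}\Big[\tfrac12z_0^2+\tfrac12x^\top(I-H)x-\zeta z_0\,q^\top x+\tfrac12v^2-v\Big].
\tag{11}
$$
The matrix $H$ will be symmetric with $\|H\|\le\eta/2$. After choosing $H$ and $q$, we choose a rational $\zeta\in(0,1]$ with $\zeta\|q\|\le\eta/2$. The Hessian bound and Assumption 1 then hold, and $z^\star=(0,0,1)$.

Start with $z_0=1$ and $v=0$. Call a variable *pinned* if its constraint is in $\sigma$, and *free* otherwise. Measure time in *ticks* of length $\delta T$, and put $k=\kappa_1\delta T$ and $y=x/(\zeta z_0)$. If $F$ is the set of free components of $x$, Lemma 4 gives
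$$\dot y_F=kH_{FF}\big(y_F-(I-H_{FF})^{-1}q_F\big).\tag{12}$$
The *trial velocity* of a pinned component $i$ is its velocity in (12) for the set $F\cup\{i\}$. The component is eligible exactly when this number is positive.

Since $\|H\|<1$, any solution of (12) is $o(e^{kt})$ under arbitrary switching. Hence $x\to0$. The variable $v$ is eligible whenever it is pinned, and tends to $1$ once freed. Consequently,
$$z\to z^\star\ \text{ if }v\text{ is ever freed},\qquad z\to0\ \text{ otherwise}.\tag{13}$$
We take $H$ block diagonal, so that (12) decouples across blocks.

### B. Timers

For a rational $\rho>0$, put $m=1+\rho$ and $\gamma=\rho/m\in(0,1)$. A *timer of ratio $\rho$* is a block with three variables, matrix $\varepsilon\hat H$ and vector $q$, where
$$
\hat H=\begin{bmatrix}-\rho&-1&5m\\-1&\gamma&5\\5m&5&\gamma\end{bmatrix},\qquad
q=\begin{bmatrix}1+\varepsilon\rho\\ \varepsilon\\2m\end{bmatrix}.
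$$
It stores a waiting time as an exponentially small distance from an equilibrium, and reads it back by escaping from that equilibrium.

**Proposition 12.** Fix $\rho$ and an integer $Q\ge1$. For every sufficiently small $\varepsilon>0$, there are constants $T_0$ and $D$ such that the timer has the following cycle.

1. When all three variables are pinned, the timer is *idle* and only variable 1 is eligible. Freeing it *starts* the timer.
2. The timer then *holds*, with only variable 2 eligible. Freeing that variable *flips* the timer.
3. If it has held for $T\ge T_0$ ticks, nothing in the block is eligible for a time between $\rho T$ and $\rho T+D$. Then variable 3, the *alarm*, becomes eligible. Unless freed, it stays eligible for at least three ticks.
4. Suppose the alarm is freed within three ticks and no other variable of the block is freed. The timer is then idle within $D$ further ticks, and nothing in the block is eligible during the first $Q$ of them.

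*Proof.* In the time $\tau=k\varepsilon t$, equation (12) reads
$$y_F'=\hat H_{FF}(y_F-\hat q_F)+O(\varepsilon),\qquad\hat q=(1,0,2m).\tag{14}$$
The error is a constant vector for each $F$. By the choice of $q$, it vanishes for $F=\{1\}$ and $F=\{1,2\}$. Write $\xi=1-y_1$ and $u=y_2$.

*Idle.* The three trial velocities are exactly $\rho$, $-\varepsilon\gamma/(1-\varepsilon\gamma)$ and $-2m\gamma/(1-\varepsilon\gamma)$.

*Hold.* Here $\xi=e^{-\rho\tau}$. The trial velocity of variable 2 is $\xi>0$. That of variable 3 is $-5m\xi-2m\gamma+O(\varepsilon)<0$.

*Run.* After the flip,
$$\xi'=-\rho\xi+u,\qquad u'=\xi+\gamma u,$$
with $u(0)=0$ and $\xi(0)=\xi_0=e^{-\rho k\varepsilon T}$. With $\nu=\rho+1/m$, the solution is
$$\xi=\xi_0\frac{e^\tau+m^2e^{-\nu\tau}}{1+m^2},\qquad u=\xi_0m\frac{e^\tau-e^{-\nu\tau}}{1+m^2}.$$
Thus $0<u\le m\xi$ for $\tau>0$. The trial velocity of variable 3 is $5(u-m\xi)-2m\gamma+O(\varepsilon)<0$.

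The convex function $\xi$ crosses $1$ at a unique time $\tau_1>0$, and variable 1 is then pinned. At that time,
$$1\le\xi_0e^{\tau_1}\le1+m^2,\qquad u=m(1-\xi_0e^{-\nu\tau_1}).$$
The run therefore lasts between $\rho T$ and $\rho T+\ln(1+m^2)/(k\varepsilon)$ ticks.

*Alarm.* Now $F=\{2\}$. For the next three ticks, $u=m+O(\varepsilon+\xi_0)$. The trial velocity of variable 3 is $(5-2\gamma)m+O(\varepsilon+\xi_0)$, which is positive when $\varepsilon+\xi_0$ is small.

*Reset.* First omit the error in (14), and start from $u=m$, $y_3=0$. For $F=\{2,3\}$ and $d=2m-y_3$, we have $u'=\gamma u-5d$ and $d'=\gamma d-5u$. Hence
$$d+u=3me^{(\gamma-5)\tau},\qquad d-u=me^{(\gamma+5)\tau}.$$
The variable $u$ reaches zero, with $u'<0$, when $e^{10\tau}=3$. At that time $d=3^{(\gamma+5)/10}m<2m$, since $3^3<2^5$. As $d$ is convex and $d(0)=2m$, the variable $y_3$ stays positive until then.

Next $F=\{3\}$, and $y_3'=\gamma(y_3-2m)<0$ brings $y_3$ to zero in finite time. The initial departure and both arrivals are transversal. The same sequence therefore occurs, in bounded time $\tau$, whenever $\varepsilon+\xi_0$ is small enough.

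At the beginning of the reset, the only pinned variable is 1. Its trial velocity is $\rho-m-10m^2+O(\varepsilon+\xi_0)<0$. This persists for $Q$ ticks, since they amount to a change $k\varepsilon Q$ in $\tau$.

It remains to fix $\varepsilon$ small, and then $T_0$ so that $\xi_0\le\varepsilon$ whenever $T\ge T_0$. ∎

### C. Finite control

Consider a finite automaton whose states are labelled *poll*, *yield* or *halt*. Each non-halting state has a first and a second successor. A state *offers* a set of variables:

- a poll offers the alarms;
- a yield offers all timer variables;
- a halt offers all timer variables and $v$.

**Proposition 13.** Fix such an automaton and an order of the timer variables with the alarms first. There are a rational block of arbitrarily small norm, and an extension of this order to all variables, with the following property.

Started with the new block pinned, the dynamics execute the automaton up to and including a halt step. If a step begins at tick $t$, the first eligible offered variable, if any, is freed at tick $t+2$. We then call the step *successful*. From a non-halting state, the next step begins

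- at tick $t+2$, in the first successor, if the step is unsuccessful;
- at tick $t+3$, in the second successor, if it is successful.

No other variable outside the new block is freed.

*Proof.* First copy the states so that each records how it was entered. The possibilities are: as first successor of a poll, as first successor of a yield, or *urgently*, meaning initially or as a second successor. Also record the step number modulo 3. The two successors of a state are now distinct, and there are no cycles of length one or two.

Give each state $j$ two variables, $j^+$ and $j^-$. Define a symmetric matrix $\hat H$ by
$$\hat H(j^+,j^+)=10,\qquad\hat H(j^-,j^-)=12,\qquad\hat H(j^+,j^-)=16,$$
and, for $l\neq j$, by
$$
\begin{aligned}
\hat H(l^+,j^-)&=11&&\text{if $l$ is not a successor of $j$},\\
\hat H(l^+,j^+)&=-11&&\text{if $l$ is the second successor of $j$}.
\end{aligned}
$$
Entries not determined by these rules or by symmetry are zero.

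Use the block $\varepsilon'\hat H$ with $q=-\chi/(k\varepsilon')$, where $\chi(j^\pm)=\pm1$. On bounded sets, (12) becomes
$$\dot y_F=\hat H_{FF}\chi_F+O(\varepsilon').\tag{15}$$
Order the variables as follows:

1. all $j^-$;
2. the $j^+$ of urgently entered states, with the initial state first;
3. the alarms;
4. the $j^+$ of first successors of polls;
5. the other timer variables;
6. the $j^+$ of first successors of yields;
7. $v$.

Omit the error in (15) for now, and consider one pair alone. Free $j^+$ at time $t$ and $j^-$ at time $t+1$. The velocity of the pair is successively $(10,0)$, $(-6,4)$ and $(0,-12)$. Thus $j^+$ is pinned again at $t+8/3$, and $j^-$ at $t+29/9$.

A step in state $j$ begins when $j^+$ is freed. At the first tick every $l^-$ has trial velocity $-12$ and every $l^+$ has trial velocity $10$, so the initial step begins. We continue by induction.

- **Tick $t+1$.** The free controller variables are $j^+$ and possibly the minus variable of the preceding state. The trial velocity of $j^-$ is $4$, and that of every other pinned $l^-$ is at most $-1$. Hence $j^-$ is freed.
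- **Tick $t+2$.** The free controller variables are $j^+$ and $j^-$. The plus variable of the first successor has trial velocity $10$, and all other trial velocities in the block are at most $-1$. The outside variables that precede it in the order are exactly those offered. In a halt state, no controller variable is eligible.
- **Tick $t+3$, after a successful non-halting step.** Only $j^-$ is free in the block, and the eligible controller variables are the plus variables of the two successors. The second is urgent, so it is freed.

Variables from two different pairs are free simultaneously only when their entry in $\hat H$ is zero. Indeed, for a first successor $l$ the overlaps are $(l^+,j^+)$, $(l^+,j^-)$ and $(l^-,j^-)$. For a second successor the only overlap is $(l^+,j^-)$. Every pair therefore follows its isolated trajectory, which closes the induction.

This decoupling is also exact in (12). Each pair starts at zero and follows one and the same trajectory back to zero, so errors do not accumulate. For small $\varepsilon'$, its two transversal arrival times remain in $(t+2,t+3)$ and $(t+3,t+4)$. The finitely many strict signs above are also preserved. ∎

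### D. Proof of Theorem 11

Let the fractions be $\alpha_1,\dots,\alpha_{\mu-1}$, which we may assume distinct, and let $P$ be a common denominator. The fraction applied to $N$ depends only on $N$ modulo $P$. Multiplying the input by a prime that divides no numerator or denominator does not affect halting. We may therefore assume that all values are at least 2.

**The timers.** Use timers $0,1,\dots,\mu$ with ratios
$$\rho_0=1/P,\qquad\rho_\mu=1+P\max_j\alpha_j,\qquad\rho_j=\rho_\mu-P\alpha_j\quad(1\le j<\mu).$$
Timers $1,\dots,\mu$ form the *bank*. Their ratios are distinct positive integers, and $\rho_\mu$ is the largest.

Apply Proposition 12 with $Q=3\mu+4$ and one small rational $\varepsilon$. After the alarms, order the timer variables as follows: the start and flip of timer 0, the starts of the bank, and the flips of the bank.

**The automaton.** Group the steps into *frames* of $2M$ steps, where $M$ is chosen below. Every step not specified next is a poll. A *round* proceeds as follows, with its frames numbered from zero.

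1. At the middle of frame 0, yield $\mu+1$ times.
2. When a poll succeeds, read the frame number modulo $P$ and immediately yield $\mu$ times. If no fraction applies to this residue, halt. Otherwise let $\alpha_j$ be the first that applies.
3. Attribute the next $\mu$ successful polls to the bank timers in increasing order of ratio. At the middle of the frame following the success attributed to timer $j$, yield once.
4. The frame following the last of these successes is frame 0 of the next round.

This needs only finitely many states. Realise it by Proposition 13.

**One round.** Say that a round *has value $N$* if, at the middle of frame 0, the bank is idle and timer 0 has been holding for $4MPN+e$ ticks, where $|e|\le\mu+1$. We show that it halts if the iteration halts at $N$, and that otherwise the next round has value $\alpha_jN$.

Below, $O(1)$ is bounded in terms of $\mu$, the ratios and $D$, independently of $M$ and $N$. Measure time from the middle of frame 0. A step takes two ticks, or three if successful, and the round prescribes $3(\mu+1)$ successes. So the middle of frame $i$ occurs at time $4Mi+O(1)$.

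The yields in item 1 flip timer 0 and start the entire bank, because starts precede flips within the bank. The alarm of timer 0 arises at time $4MN+O(1)$. A poll frees it within three ticks.

For the next $Q$ ticks no variable of timer 0 is eligible. The yields in item 2 therefore flip the bank. Each bank timer has held for $4MN+O(1)$ ticks, so the alarm of timer $i$ arises at time
$$4M(N+\rho_iN)+O(1).$$

Choose $M$ so large that every holding time exceeds $T_0$, and that each alarm and its reset occur within $M$ ticks of the middle of the corresponding frame. These frames are $N$ and $N+\rho_iN$, and the choice is independent of $N$. The automaton then reads the correct residue and attributes the alarms correctly.

If no fraction applies, the halt step frees $v$. Indeed, the bank is still running, and only $3\mu+3<Q$ ticks have passed since the alarm of timer 0 was freed.

Otherwise, the yield in item 3 occurs in frame $N+\rho_jN+1$. Since $N\ge2$, this is not an alarm frame. Timer 0 is idle by then, and the yield starts it. All steps during the alarms and resets of the bank are polls, so Proposition 12.4 returns the bank to idle.

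The next round begins in frame $N+\rho_\mu N+1$, which is
$$(\rho_\mu-\rho_j)N=P\alpha_jN$$
frames later. At most $\mu+1$ steps between the two frame middles are successful, and timer 0 starts two ticks after the first middle. The next round therefore has value $\alpha_jN$, with the same bound on $e$.

**Initial points.** Set $z_0=1$ and $v=0$. Set every component of $y$ to zero except variable 1 of timer 0. Give that variable a rational value $1-e^{-\rho_0k\varepsilon T}$ with $|T-4MPN|\le1$. Such a value is computable from $N$, and it defines $z^N$.

The first removal occurs within one tick, in the state at the middle of frame 0. The first round thus has value $N$. By induction, $v$ is freed exactly when the iteration halts. Together with (13) and Theorem 2, this proves the equivalence and the first claim.

Finally, $\|z-z^\star\|\ge1$ until $v$ is freed, and each round takes at least one tick. A computable bound as in the second claim would bound the number of iterations on every halting input. Running that many iterations would decide halting, contrary to Theorem 2. ∎

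## VI. Application

We illustrate Theorem 5 with the gains $\kappa_1=\kappa_2=1$ used in the examples of [4]. Consider
$$
\begin{aligned}
\min\ \ &\tfrac14\big[z_1^2+3z_2^2+2z_3^2+(z_4-1)^2\big]\\
\text{s.t.}\ \ &z_3=0,\qquad z_3-z_1-\tfrac1{10}z_2\le0,\\
&z_1-z_3-\tfrac12z_2\le0,\qquad-z_3-z_4\le0 .
\end{aligned}
$$
Up to a constant, this is (9) with $w_1=-w_2=\frac12$, $\varepsilon=\frac1{10}$ and $\beta=\frac12$. We find
$$\theta_{-\varepsilon}=\tfrac{10}{301},\qquad\omega_{-\varepsilon}=-\tfrac{99}{202},\qquad\omega_\beta\theta_\beta=\tfrac3{65}.$$
The last expression in (10) is below $25/60$, and the other two conditions are immediate. For every dwell time, the solution from $(1,0,1,-1)$ tends to $0$, although $z^\star=(0,0,0,1)$.

The failure occurs on an open set of initial points. Start in the interior of $\mathcal G_{ineq}$, close to $(4,0,4,-4)$. Then $\dot g_3=z_3-(1-z_4)/2$ is close to $3/2$, so index 3 is added almost at once. It is not eligible while $z_3>1$, which lasts for a time close to $\ln4$. Meanwhile $(z_1,z_2)/z_3$, whose dynamics do not depend on index 3, reaches the vertex of the wedge along its right edge. The cycle of Proposition 9 follows.

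With $\kappa_2=1$, Theorem 5 gives convergence from every point of $\mathcal G_{ineq}$ when $\kappa_1<\frac12$ or $\kappa_1>\frac32$. Raising $\kappa_1$ from $\frac14$ to $1$ therefore destroys convergence.

## VII. Conclusion

For strictly convex QPs with independent constraints and orthonormal annihilators, the dynamics of [4] converge exponentially when the gain ratio is outside the spectral interval of the Hessian. Inside that interval, a fixed removal order can give a wrong limit, and on suitable problems it makes convergence undecidable. Several questions remain:

- Theorem 5 does not settle the endpoints $\kappa_1/\kappa_2\in\{\lambda_{\min},\lambda_{\max}\}$.
- Both constructions use a fixed order, an initial violation of the equality, and tight constraints with zero multipliers. They give no lower bound on convergence time for rules that eventually remove every persistently eligible index.
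- Theorem 11 concerns exact solutions, and its dimension depends on the tuning parameters and on $\eta$. The smallest dimension in which convergence is undecidable is not determined here.
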